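# Greedy Target Tracking over a Sliding Window: Exact Competitive Ratio and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeynali, Sahebdel, Liu, Hajiesmaili and Sitaraman introduced *Smoothed Online Optimization for Target Tracking* (SOOTT) and based their algorithms BEST and CoRT on a greedy benchmark, IGA. For a window of length $w$, their competitive bounds require the adversarial cost to have curvature above $(w-1)/(w+1)$. We determine how far these bounds can be improved. In every dimension $d\ge2$ we compute the competitive ratio of IGA exactly. The curvature it really needs is $(0.2172\ldots+o(1))/w$. Below that threshold IGA, BEST and CoRT all have infinite ratio, even with perfect predictions. On the line a new phase appears: above a critical-damping threshold the ratio of IGA is finite but can be exponential in $w$. We determine it there up to polynomial factors, and show that the threshold is asymptotically sharp for small switching costs.

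## 1 Introduction

This paper studies the limits of greedy decisions in SOOTT [1]. An agent wants the average of its last $w+1$ actions to follow a moving target. It also pays a strongly convex cost centered at a point chosen by an adversary, and a quadratic cost for changing its action. The motivating application in [1] is the division of a cluster between elastic and inelastic jobs.

All the guarantees in [1] pass through the Informed Greedy Algorithm (IGA), which sees the adversary's current point and minimizes the current cost. The online algorithm BEST and the learning-augmented algorithm CoRT both simulate IGA and are measured against it. Their competitive guarantees therefore depend on that of IGA, which is known only when the curvature $\mu$ of the adversarial cost exceeds $(w-1)/(w+1)$. The authors argue informally that their condition is needed, but prove no lower bound for IGA.

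On the theoretical side, tight results are known for one step of memory [2, 5]. For longer memory, the analyses in [1, 3] bound the influence of the past by the sum of the absolute values of its coefficients. This discards the cancellation inside a moving average, and that cancellation turns out to determine the answer. Appendix A reviews the literature.

**Main contributions.**

*Competitive analysis.* For $d\ge2$ we give the exact ratio of IGA for every window, curvature and switching weight (Theorem 3.1). The true threshold is smaller than the condition of [1] by a factor of order $w$. For long windows the ratio tends to $(1+1/\mu)(1+\lambda_2/\mu)$, where $\lambda_2$ is the switching weight.

*Online and learning-augmented algorithms.* For each smoothness level we give one condition that is necessary and sufficient for IGA, BEST and CoRT to be competitive (Theorem 3.3). Perfect predictions do not relax it.

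*The line.* For $d=1$, IGA can be competitive far below the planar threshold, but its ratio is then exponential in $w$ (Theorem 4.1). A small switching cost can make this ratio infinite, and a large one makes it finite again (Theorem 4.2).

*Technical novelty.* The planar upper bound is a certificate that must hold at all frequencies at once. Comparing the roots of the Dirichlet and Fejér kernels shows that a single frequency is extremal, so one rotating instance matches the certificate. On the line, the cumulative error of IGA obeys a maximum principle. We find its worst-case contraction rate and match it with a train of alternating pulses.

## 2 Problem Formulation

**Model and problem statement.** Fix $w\ge1$, $\lambda_1>0$ and $\lambda_2\ge0$. In round $t$ the agent sees $\tau_t$ and $f_t$, chooses $x_t\in\mathbb R^d$, learns $u_t$, and pays

$$
\mathrm{Cost}_t(x)=\Big\|\frac1{w+1}\sum_{j=0}^w x_{t-j}-\tau_t\Big\|^2+\lambda_1f_t(x_t-u_t)+\lambda_2\|x_t-x_{t-1}\|^2 .
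$$

We keep the assumptions of [1].

**Assumption 1 (Costs).** Each $f_t$ is nonnegative, minimized at $0$, $m$-strongly convex and $\ell$-smooth.

**Assumption 2 (Initialization).** All actions before round $1$ are $0$.

As in the pseudocode of [1], the algorithms minimize over $\mathbb R^d$. Every finite instance can be rescaled into any neighborhood of $0$, so our lower bounds also hold on every compact domain with $0$ in its interior. We write

$$
n=w+1,\quad \mu=\frac{m\lambda_1}2,\quad L=\frac{\ell\lambda_1}2,\quad \lambda=\lambda_2,\quad q=\lambda+\frac1{n^2},\quad F_t(v)=\lambda_1f_t(v-u_t).
$$

**The algorithms.** From now on $x_t$ denotes the action of IGA. Given the history of IGA, the tracking and switching costs of an action $v$ sum to $q\|v-\bar x_t\|^2$ plus a constant, for some point $\bar x_t$.

- IGA plays $x_t=\arg\min_v\, q\|v-\bar x_t\|^2+F_t(v)$.
- BEST plays $\bar x_t$.
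- CoRT, with parameter $\theta>0$, plays $\tilde x_t=\arg\min_v\, q\|v-\bar x_t\|^2+\lambda_1f_t(v-\tilde u_t)$.

The point $\tilde u_t$ lies on the segment from $\bar x_t$ to a prediction of $u_t$. The only other property of CoRT that we use comes from summing its budget update [1, Algorithm 4]:

$$
\sum_t\|\tilde u_t-\bar x_t\|^2\le\theta^2\sum_t\|u_t-\bar x_t\|^2. \tag{1}
$$

**Challenges.** The window cannot see a zero-mean pattern of period $n$, so only the other two costs damp it. An adversary who varies $f_t$ in step with a nearby pattern may be able to sustain that pattern for free.

**Competitive analysis.** Let $\mathrm{CR}_\ell(\mathrm{ALG})$ be the supremum of $\mathrm{Cost}(\mathrm{ALG})/\mathrm{Cost}(\mathrm{OPT})$ over all horizons and instances, and let $\mathrm{CR}=\sup_\ell\mathrm{CR}_\ell$. Theorem 3.1 of [1] does not involve $\ell$. In our notation it reads

$$
\mathrm{CR}(\mathrm{IGA})\le\frac{\mu+q}{\mu-\frac{w-1}{w+1}}\qquad\text{if }\mu>\frac{w-1}{w+1}. \tag{2}
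$$

## 3 Greedy Algorithms for SOOTT in Dimension at Least Two

### 3.1 IGA: The Exact Competitive Ratio

For $\omega\in[0,\pi]$ let $Z(\omega)=\sum_{j=0}^we^{ij\omega}$, and define

$$
Q=\mu+q,\qquad P(\omega)=\mu+\lambda(1-\cos\omega)+\frac{\operatorname{Re}Z(\omega)}{n^2},\qquad M(\omega)=\mu+2\lambda(1-\cos\omega)+\frac{|Z(\omega)|^2}{n^2}.
$$

Put $\mu^*=\max_\omega(\mu-P(\omega))$, which depends only on $w$ and $\lambda$. Where $P>0$, put

$$
\Gamma(\omega)=\frac{QM}{N(2P-N)},\qquad N=\min\{P,Q,M\}.
$$

**Theorem 3.1.** *Let $d\ge2$. If $\mu\le\mu^*$, then $\mathrm{CR}(\mathrm{IGA})=\infty$. If $\mu>\mu^*$, then*

$$
\mathrm{CR}(\mathrm{IGA})=\max_{\omega\in[0,\pi]}\Gamma(\omega).
$$

*The upper bound also holds for $d=1$.*

The proof is in Appendix B.1. We weight the optimality condition of IGA by a multiplier $s\ge1$ and apply Parseval's identity. The choice $s=1$ gives (2), and the best choice gives the theorem. In the matching instance, the adversary confines the agent to a line that rotates by $\omega$ in each round.

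**Corollary 3.2.**

*(a) If $w\to\infty$ and $\lambda=o(w)$, then $w\mu^*\to\max_{\xi>0}(-\sin\xi)/\xi=0.2172\ldots$*

*(b) If $w\ge4$ and $\mu\ge3/(w-3)$, then in every dimension $d\ge1$,*

$$
\mathrm{CR}(\mathrm{IGA})=\Gamma(0)=\begin{cases}\dfrac{(\mu+q)(\mu+1)}{(\mu+1/n)^2}&\text{if } q\ge1/n,\\[3mm] \dfrac{\mu+1}{\mu+2/n-q}&\text{if } q\le1/n.\end{cases}
$$

**Remark 3.1.** For fixed $\mu$ and $\lambda$, the ratio tends to $(1+1/\mu)(1+\lambda/\mu)$ as $w\to\infty$. The losses due to tracking and switching therefore multiply. They only add for the rule $x_t=u_t$, whose ratio is at most $1+(1+4\lambda)/\mu$ by the triangle and Cauchy–Schwarz inequalities (compare [4]). The failures proved here are thus caused by the greedy benchmark.

### 3.2 BEST and CoRT: An Exact Criterion for Competitiveness

We now fix $\ell$. Define the polynomial

$$
G(z)=\lambda(1-z)+\frac1{n^2}\sum_{j=0}^wz^j .
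$$

**Theorem 3.3.** *Let $d\ge2$ and $\theta>0$. Suppose that*

$$
\Big|G(z)+\frac{L+\mu}2\Big|>\frac{L-\mu}2\qquad\text{for all complex } z \text{ with } |z|\le1. \tag{3}
$$

*Then $\mathrm{CR}_\ell$ is finite for IGA, for BEST, and for CoRT with arbitrary predictions. If (3) fails, then $\mathrm{CR}_\ell$ is infinite for all three, even when CoRT has perfect predictions.*

The proof is in Appendix B.3. Condition (3) is the circle criterion of control theory for this system. When it fails, a quadratic cost rotating at constant speed keeps IGA away from $0$ forever, although all targets equal $0$ after round $w$.

**Remark 3.2.** If $\mu<\mu^*$, some value $-G(e^{i\omega})$ has real part greater than $\mu$, so (3) fails for all large $L$. Hence no analysis can extend the competitive guarantees of [1], for any of the three algorithms, to all $\ell$ below $\mu^*$.

## 4 Greedy Algorithms for SOOTT on the Line

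The case study in [1] is one-dimensional, and on a line nothing can rotate. Put $\nu=n^2\mu$ and $\Lambda=n^2\lambda$. Call the parameters *overdamped* if $\nu^2\ge4\Lambda$, that is, if $\mu\ge2\sqrt\lambda/n$. In that case let $\alpha\ge\beta\ge0$ satisfy $\alpha+\beta=\nu$ and $\alpha\beta=\Lambda$.

### 4.1 The Overdamped Phase: A Finite but Exponential Ratio

**Theorem 4.1.** *Let $d=1$ and $\mu\ge2\sqrt\lambda/n$. Then $\mathrm{CR}(\mathrm{IGA})<\infty$. If also $\mu\le1$, then for an absolute constant $c$,*

$$
\Big(\frac\mu n\Big)^{c}\Big(1+\frac1\alpha\Big)^{n}\le\mathrm{CR}(\mathrm{IGA})\le\Big(\frac n\mu\Big)^{c}\Big(1+\frac1\alpha\Big)^{n}.
$$

*The lower bound also holds for BEST, and for CoRT with perfect predictions.*

The proof is in Appendix B.4. The partial sums of the error evolve by averaging, so their range cannot grow. However, the adversary can maintain two plateaus, each about half a window long. They leak into each other only at rate about $(1+1/\alpha)^{-n/2}$. Replacing the leak costs the offline optimum the square of this amount.

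**Remark 4.1.** For $\lambda=n^{-2}$ and $\mu=2n^{-2}$, the ratio on the line is $2^w$ up to factors polynomial in $w$. In the plane it is infinite for large $w$.

### 4.2 The Threshold: Critical Damping

Let $\mu^{\mathrm{line}}$ be the infimum of the $\mu>0$ for which $\mathrm{CR}(\mathrm{IGA})<\infty$ when $d=1$. The ratio is finite for every larger $\mu$, because raising $\mu$ only removes instances.

**Theorem 4.2.**

*(a) For all $w$ and $\lambda$,*

$$
\frac{2\sqrt\lambda}{n}\,\Big(1-9\pi^2\big(\sqrt\lambda+1/n\big)^2\Big)_+^{1/2}\le\mu^{\mathrm{line}}\le\frac{2\sqrt\lambda}{n}.
$$

*(b) For fixed $\lambda\in(0,2/\pi^2)$, we have $\mu^{\mathrm{line}}=\Theta(1/w)$ as $w\to\infty$.*

*(c) If $\lambda\ge1/2$, then $\mu^{\mathrm{line}}=0$.*

The proof is in Appendix B.5. The switching cost acts as inertia, so below critical damping each correction overshoots. The adversary freezes the agent at the peak of the overshoot, and releases it when the window calls for a correction in the other direction.

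## 5 Case Study: The Workload-Scheduling Parameters

The default experiment in [1] uses $w=12$, $\lambda_2=0.1$ and $m=2$, so $\mu=\lambda_1$. Corollary 3.2(b) gives the following worst-case ratios.

| $\lambda_1$ | Bound (2) | Exact ratio of IGA |
|---|---|---|
| 2 | 1.83 | 1.46 |
| 1 | 7.19 | 1.91 |
| 0.5 | does not apply | 2.73 |

Bound (2) needs $\lambda_1>11/13$. Numerically, $\mu^*\approx0.007$.

## 6 Concluding Remarks

In dimension at least two, we have found the exact ratio of IGA and the exact parameter range in which BEST and CoRT are competitive. These results concern the algorithms of [1], and do not determine the best ratio over all online algorithms. On the line, the exact threshold for moderate $\lambda$ remains open, including the point at which it returns to zero.

## A Additional Literature Review

**Smoothed online optimization.** With one step of memory, a suitably weighted greedy rule is optimal for strongly convex costs [2]. Shi et al. [3] extend that analysis to structured memory. For the unweighted greedy rule with $\lambda_2=0$, their Theorem 1 needs the same condition as (2). Zhang et al. [4] show that weighted greedy can have infinite ratio for polyhedral costs. He et al. [5] obtain an exact ratio under quadratic growth, and build their lower bound from the equality cases of their upper bound, as we do. Both [4] and [5] treat one step of memory. Sabag et al. [6] compute the optimal ratio for linear control with a fixed quadratic cost. We know of no earlier lower bound that locates the threshold of IGA.

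**Stability of feedback systems.** Frequency-domain certificates built from convexity inequalities are standard in the analysis of optimization methods [7]. The sufficiency of (3) for stability is the classical circle criterion [8], and its sharpness for complex perturbations is the idea behind the complex stability radius [9]. Planar rotating trajectories also appear as counterexamples for the heavy-ball method [10]. Exponentially slow convergence is known for time-varying averaging [11] and for delay equations [12]. The proof of Theorem 4.2(c) adapts the last-sign-change argument of Myshkis and Yorke [13].

## B Proofs of Theoretical Results

We first fix notation and prove five lemmas. For sequences $y,e$ and a vector $v$, put

$$
(Re)_t=\Big(\frac1n\sum_{j=0}^we_{t-j},\ \sqrt\lambda\,(e_t-e_{t-1})\Big),\qquad R_0v=\Big(\frac vn,\ \sqrt\lambda\,v\Big),\qquad r_t(y)=(Ry)_t-(\tau_t,0).
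$$

Then $\mathrm{Cost}_t(y)=\|r_t(y)\|^2+F_t(y_t)$ and $\|R_0v\|^2=q\|v\|^2$. Let $G$ act on sequences with $z$ as the delay operator, so that $(Ge)_t=R_0^\top(Re)_t$. IGA is characterized by

$$
\tfrac12\nabla F_t(x_t)+R_0^\top r_t(x)=0,\qquad\text{where } R_0^\top r_t(x)=(Gx)_t-\tau_t/n. \tag{4}
$$

For a comparator $y$ we write $e=x-y$, so $r_t(x)=r_t(y)+(Re)_t$. The norm of a sequence is its $\ell_2$ norm over rounds $1,\dots,T$.

**Lemma B.1 (Certificate).** *Let $C>1$ and $1\le s\le C$. Suppose that*

$$
\Psi(s,\omega):=C\big(2sP(\omega)-M(\omega)\big)-s^2Q\ge0\quad\text{for all }\omega\in[0,\pi].
$$

*Then $\mathrm{CR}(\mathrm{IGA})\le C$ in every dimension.*

*Proof.* Fix a round and omit its index. Strong convexity and nonnegativity give

$$
\begin{aligned}
CF(y)-F(x)+s\langle\nabla F(x),e\rangle
&=s\big[F(y)-F(x)+\langle\nabla F(x),e\rangle\big]+(C-s)F(y)+(s-1)F(x)\\
&\ge\mu\big[s\|e\|^2+(C-s)\|y-u\|^2+(s-1)\|x-u\|^2\big]\\
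&\ge\mu\Big(2s-1-\frac{(s-1)^2}{C-1}\Big)\|e\|^2,
\end{aligned}
$$

where the last step minimizes over $u$. Let $A=(Re)_t$, $B=R_0e_t$ and $r=r_t(y)$. By (4), $\langle\nabla F(x),e\rangle=-2\langle r+A,B\rangle$. Minimizing over $r$ gives

$$
C\|r\|^2-\|r+A\|^2+2s\langle r+A,B\rangle\ge2s\langle A,B\rangle-\|A\|^2-\frac{\|A-sB\|^2}{C-1}.
$$

Add the two inequalities. With $P_t=\langle A,B\rangle+\mu\|e_t\|^2$ and $M_t=\|A\|^2+\mu\|e_t\|^2$, the result is

$$
(C-1)\big(C\,\mathrm{Cost}_t(y)-\mathrm{Cost}_t(x)\big)\ge C(2sP_t-M_t)-s^2Q\|e_t\|^2 .
$$

Extend $e$ by zero beyond round $T$. The right side is nonpositive for $t>T$, so its sum over $t\le T$ is at least its sum over all $t$. By Parseval's identity, the latter equals $\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(s,|\omega|)\,\|\hat e(\omega)\|^2\,d\omega\ge0$. ∎

**Lemma B.2 (One frequency suffices).** *Let $s\ge1$. The function $2sP-M$ is quasiconvex on $I=[0,2\pi/n]$, and its minimum over $[0,\pi]$ is attained in $I$. If $s\le n/4$, the minimum is attained at $0$.*

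*Proof.* Put $D=\operatorname{Re}Z$, $K=|Z|^2$ and $\Lambda'=2(s-1)n^2\lambda\ge0$. Up to a positive factor and an additive constant, the function is

$$
\Phi=2sD-K+\Lambda'(1-\cos\omega).
$$

For $n=2$ it is affine in $\cos\omega$ and $I=[0,\pi]$. So assume $n\ge3$.

*Reduction to $I$.* Let $\omega=2\varphi\in(2\pi/n,\pi]$. Write $n\varphi=k\pi+\psi$ with $k$ an integer and $0\le\psi<\pi$. Put $a=\psi-\varphi$, so $|a|\le\pi-\pi/n$. Then

$$
Z(\omega)=e^{iw\varphi}\frac{\sin n\varphi}{\sin\varphi}=e^{ia}\frac{\sin\psi}{\sin\varphi}=e^{ia}(\cos a+\sin a\cot\varphi),
$$

and the real factor is nonnegative. Let $\varphi'=|a|/w\le\pi/n<\varphi$. If $a\ne0$, then $Z(2\varphi')=e^{i|a|}(\cos a+\sin|a|\cot\varphi')$, whose real factor is at least as large. If $a=0$, then $Z(\omega)=1$ and $Z(2\varphi')=n$.

In both cases $Z(\omega)$ or its conjugate lies on the segment from $Z(2\pi/n)=0$ to $Z(2\varphi')$. The function $2s\operatorname{Re}Z-|Z|^2$ is concave in $Z$, and $1-\cos\omega$ is increasing. Hence $\Phi(\omega)\ge\min\{\Phi(2\pi/n),\Phi(2\varphi')\}$.

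*Quasiconvexity.* View $D=\sin(n\varphi)\cos(w\varphi)/\sin\varphi$ and $K$ as polynomials in $c=\cos\omega$. Both have degree $w$ and positive leading coefficient. Counted with multiplicity, their $j$th largest roots for $1\le j\le w$ are:

| | $j$ odd | $j$ even |
|---|---|---|
| $D$ | $\cos(j\pi/w)$ | $\cos(j\pi/n)$ |
| $K$ | $\cos((j+1)\pi/n)$ | $\cos(j\pi/n)$ |

Since $j/w\le(j+1)/n$, each root of $K$ is at most the corresponding root of $D$. The same then holds for $K'$ and $D'$. Indeed, by Cramer's rule, the critical points of $\prod_j(c-c_j)$ are the eigenvalues of $\operatorname{diag}(c_j)$ compressed to $(1,\dots,1)^\perp$, and these are monotone in the $c_j$.

Let $c^*$ be the largest root of $D'$. It lies between the two largest roots of $D$. On $[\cos(2\pi/n),c^*]$ we have $D'\le0\le K'$, so $d\Phi/dc\le0$. On $(c^*,1]$, factoring shows that $K'/D'$ and $1/D'$ are positive and nonincreasing. Therefore

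$$
\frac{d\Phi}{dc}=D'\cdot\Big(2s-\frac{K'+\Lambda'}{D'}\Big)
$$

changes sign at most once, from negative to positive. This proves quasiconvexity.

Finally, $D'(1)=\sum_{j\le w}j^2$ and $K'(1)=2\sum_{j\le w}(n-j)j^2$, so $K'(1)/D'(1)=n(n+1)/(2n-1)>n/2$. If $s\le n/4$, then $d\Phi/dc\le0$ throughout, and the minimum is at $c=1$. ∎

**Lemma B.3 (Steep costs).** *A lower bound on $\mathrm{CR}(\mathrm{IGA})$ may use costs $F_t=\mu\|\cdot-u_t\|^2+H_t$, where $H_t:\mathbb R^d\to[0,\infty]$ is closed and convex and $H_t(u_t)=0$.*

*Proof.* Fix the horizon. Replace $H_t$ by its Moreau envelope $H_t^j(v)=\min_{v'}H_t(v')+j\|v-v'\|^2$. The new costs satisfy Assumption 1 for a finite $\ell$, and increase to $F_t$ as $j\to\infty$. No comparator becomes more expensive.

Suppose that IGA's actions before round $t$ converge to its actions on the original instance. Its actions in round $t$ are then bounded. Since $H_t^j\ge H_t^i$ for $j\ge i$, any limit point has objective value, computed with $H_t^i$, at most the original minimum. Letting $i\to\infty$ shows that the limit point is the original minimizer and that the minimum values converge. By induction, all of IGA's actions and costs converge. ∎

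Call an instance *centered* if every $u_t$ is $0$ and every $F_t$ is a quadratic form. On such an instance the comparator $y=0$ pays $\|\tau\|^2$.

**Lemma B.4 (Centered instances).** *On a centered instance, any first $w$ actions can be imposed on IGA by the choice of $\tau_1,\dots,\tau_w$. In each round, IGA, BEST, and CoRT with perfect predictions each pay at least $\mu\|x_t\|^2$.*

*Proof.* For the first claim, solve (4) for $\tau_t$. For the second, note that $x_t=W\bar x_t$ for a symmetric matrix $W$ with eigenvalues in $[0,1]$. With a perfect prediction, $\tilde u_t=a\bar x_t$ for some $a\in[0,1]$, so $\tilde x_t=(aI+(1-a)W)\bar x_t$. Thus $\|\bar x_t\|$ and $\|\tilde x_t\|$ are both at least $\|x_t\|$. ∎

**Lemma B.5 (Reduction on the line).** *Consider the recursion*

$$
e_t=\gamma_t\,\frac{\Lambda e_{t-1}-\sum_{j=1}^we_{t-j}}{1+\nu+\Lambda}\qquad(t\ge1), \tag{5}
$$

*with $e_0=1$ and $e_t=0$ for $t<0$. Suppose that $|e_t|\le S_t$ for all choices of gains $\gamma_1,\gamma_2,\ldots\in[0,1]$, and let $S=\sum_{t\ge0}S_t$. Then for $d=1$,*

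$$
\mathrm{CR}(\mathrm{IGA})\le2+2(1+\lambda)(n^2+1/\mu)S^2 .
$$

*Proof.* On the line, $\frac12F_t'(x_t)=\mu_t(x_t-u_t)$ for some $\mu_t\ge\mu$. By (4), the error $e=x-y$ satisfies (5) with $\gamma_t=Q/(q+\mu_t)$ and with the added input

$$
\Delta_t=\frac{\mu_t(u_t-y_t)-R_0^\top r_t(y)}{q+\mu_t}.
$$

We have $|\Delta_t|\le|u_t-y_t|+n\|r_t(y)\|$, so $\Delta_t^2\le(n^2+1/\mu)\,\mathrm{Cost}_t(y)$. Once the gains are fixed, the recursion is linear. Superposition and Young's convolution inequality give $\|e\|\le S\|\Delta\|$.

IGA could have played $y_t$ in round $t$, so

$$
\mathrm{Cost}_t(x)\le F_t(y_t)+\|r_t(y)+(Re)_t-R_0e_t\|^2.
$$

Sum over $t$ and use $\|(R-R_0)e\|^2\le(1+\lambda)\|e\|^2$. ∎

### B.1 Proof of Theorem 3.1

The vectors $(1/n,\sqrt\lambda,\sqrt\mu)$ and $(Z/n,\sqrt\lambda(1-e^{i\omega}),\sqrt\mu)$ have squared norms $Q$ and $M$, and real inner product $P$. Hence $P^2\le QM$ and $2P\le Q+M$. When $P(\omega)>0$, exactly one of the following cases holds, and it defines a multiplier $s(\omega)$.

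| Case | $\Gamma$ | $s(\omega)$ | Sign of $\Gamma P-sQ$ |
|---|---|---|---|
| $P\le\min\{Q,M\}$ | $QM/P^2$ | $M/P$ | zero |
| $M<P$ | $Q/(2P-M)$ | $1$ | negative |
| $Q<P$ | $M/(2P-Q)$ | $\Gamma$ | positive |

In each case, substitution gives

$$
1\le s\le\Gamma,\qquad \Gamma\,(2sP-M)=s^2Q. \tag{6}
$$

**Upper bound.** Let $\mu>\mu^*$ and $C>\max\Gamma$. By (6), $\max_{s\in[1,C]}\Psi(s,\omega)\ge0$ for every $\omega$. Sion's theorem [14] allows the maximum and minimum to be exchanged for a continuous function on a product of compact intervals that is quasiconcave in the maximized variable and quasiconvex in the minimized one. By Lemma B.2 it applies to $\Psi$ on $[1,C]\times I$. So a single $s$ satisfies $\Psi(s,\cdot)\ge0$ on $I$, and hence on $[0,\pi]$. Lemma B.1 gives $\mathrm{CR}(\mathrm{IGA})\le C$.

**Lower bound.** Fix $\omega\in(0,\pi]$ with $P(\omega)>0$. Put $C=\Gamma(\omega)$ and $s=s(\omega)$. We may assume $C>1$. Identify a plane in $\mathbb R^d$ with $\mathbb C$. For $t\in\mathbb Z$ let

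$$
e_t=e^{i\omega t},\qquad A_t=(Re)_t,\qquad B_t=R_0e_t.
$$

Choose $x_t=\chi e^{i\omega t}$ and $\tau_t$ so that

$$
r_t(x)=\frac{CA_t-sB_t}{C-1}. \tag{7}
$$

The second component of (7) determines $\chi\in\mathbb C$, because $e^{-i\omega}\ne1$. (If $\lambda=0$, take $\chi=0$.) The first component then determines $\tau_t$. Now set

$$
y_t=x_t-e_t,\qquad u_t=x_t-\frac{C-s}{C-1}e_t,\qquad \kappa=\frac{2(CP-sQ)}{C-1}.
$$

Let $F_t$ be infinite off the line $u_t+\mathbb Re_t$, and on that line let

$$
F_t(v)=\mu\|v-u_t\|^2+\big(\kappa\langle u_t-v,e_t\rangle\big)_+ .
$$

By the table, $\kappa>0$ forces $s=C$ and $u_t=x_t$, while $\kappa<0$ forces $s=1$ and $u_t=y_t$.

Given the history $x_{t-w},\dots,x_{t-1}$, the quadratic part of IGA's objective has derivative $\kappa$ at $x_t$ in the direction $e_t$. In every case the last term of $F_t$ has $-\kappa$ as a subgradient there. So IGA plays $x_t$. With $\kappa_\pm=\max\{\pm\kappa,0\}$, the costs per round are

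$$
\mathrm{Cost}_t(x)=\frac{C^2M-2CsP+s^2Q}{(C-1)^2}+\kappa_-,\qquad \mathrm{Cost}_t(y)=\frac{M-2sP+s^2Q}{(C-1)^2}+\kappa_+ .
$$

Since $C\kappa_+-\kappa_-=s\kappa$, equation (6) gives

$$
C\,\mathrm{Cost}_t(y)-\mathrm{Cost}_t(x)=\frac{s^2Q-CM}{C-1}+s\kappa=\frac{C(2sP-M)-s^2Q}{C-1}=0 .
$$

The two costs cannot both vanish, because $x_t\ne y_t$. Their ratio is therefore $C$.

To start from the zero history, change rounds $1,\dots,w$ so that $u_t=x_t$ and $F_t$ is finite only at $x_t$. The comparator plays $x_t$ in these rounds and $y_t$ afterwards. This changes both total costs by amounts independent of $T$. Letting $T\to\infty$ and applying Lemma B.3 gives $\mathrm{CR}(\mathrm{IGA})\ge\Gamma(\omega)$. The case $\omega=0$ follows by continuity.

Finally, let $\mu\le\mu^*$. Since $P(0)>0\ge\min P$, the function $P$ takes arbitrarily small positive values. At those points $\Gamma=QM/P^2\ge Q\mu/P^2$, which is unbounded. ∎

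### B.2 Proof of Corollary 3.2

(a) Put $\omega=\xi/n$. Uniformly for bounded $\xi$, we have $\operatorname{Re}Z/n\to\sin\xi/\xi$ and $n\lambda(1-\cos\omega)\to0$. Large $\xi$ do not affect the maximum, since $n(\mu-P)\le|Z|/n\le\pi/\xi$.

(b) We have $P(0)=\mu+1/n<M(0)=\mu+1$. The table and the hypothesis on $\mu$ give $s(0)\le M(0)/P(0)\le n/4$. By Lemma B.2 and (6), Lemma B.1 applies with $s=s(0)$ and every $C>\Gamma(0)$.

For the lower bound, use the construction of Appendix B.1 with $\omega=0$ and $e_t=1$. The drift $x_t=-st/(C-1)$ satisfies the second component of (7), and the rest of the argument is unchanged. This instance lies on a line. ∎

### B.3 Proof of Theorem 3.3

Put $a=(L+\mu)/2$ and $b=(L-\mu)/2$.

**Suppose (3) holds.** Let $y$ be optimal, with cost $\mathrm{OPT}$. Implied constants here depend on the parameters but not on the instance. The map $v\mapsto\frac12\nabla F_t(v)-a(v-u_t)$ is $b$-Lipschitz and vanishes at $u_t$. So (4) gives

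$$
\|((G+a)e)_t\|\le b\|e_t\|+L\|y_t-u_t\|+\sqrt q\,\|r_t(y)\| .
$$

Let $b'=\min_{|z|\le1}|G(z)+a|>b$. Then $1/(G+a)$ is a causal filter of $\ell_2$ norm at most $1/b'$. Hence $b'\|e\|\le b\|e\|+O(\sqrt{\mathrm{OPT}})$, and $\|x-y\|^2=O(\mathrm{OPT})$. Also $\|y-u\|^2\le\mathrm{OPT}/\mu$.

The optimality condition for $x_t$ gives $\|\bar x_t-x_t\|\le(L/q)\|x_t-u_t\|$, so $\|\bar x-y\|^2=O(\mathrm{OPT})$. Comparing $\tilde x_t$ with $\tilde u_t$ in CoRT's objective gives $\|\tilde x_t-\bar x_t\|\le\|\tilde u_t-\bar x_t\|$. Then (1) gives $\|\tilde x-y\|^2=O(\mathrm{OPT})$.

Smoothness and nonnegativity imply $F_t(v_t)\le2F_t(y_t)+2L\|v_t-y_t\|^2$. Every action sequence $v$ therefore costs at most $2\,\mathrm{OPT}+2(L+1+4\lambda)\|v-y\|^2$. All three ratios are finite.

**Suppose (3) fails at $z$.** Then $z\ne0$, because $G(0)>0$. Put $\zeta=1/z$, $\phi=\zeta/|\zeta|$ and $\chi=-G(z)-a$, so $|\chi|\le b$. On $\mathbb C$ define

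$$
F_t(v)=a|v|^2+\operatorname{Re}\big(\chi\,\phi^{2t}\,\bar v^{\,2}\big),
$$

and use curvature $\mu$ in any remaining coordinates. This quadratic form has eigenvalues $a\pm|\chi|\in[\mu,L]$. Moreover, $\frac12\nabla F_t(v)=av+\chi\phi^{2t}\bar v$, which equals $-G(z)v$ at $v=\zeta^t$.

So $x_t=\zeta^t$ satisfies (4) with $\tau_t=0$ for all $t>w$. By Lemma B.4 we can impose its first $w$ terms. The comparator $0$ then pays a constant, while each algorithm pays at least $\mu\sum_t|\zeta|^{2t}\ge\mu T$. ∎

### B.4 Proof of Theorem 4.1

Put $\rho=\alpha/(1+\alpha)$ and $\sigma=\beta/(1+\beta)$. If $\mu\le1$, then $2\mu\le\nu/2\le\alpha\le n^2$ and $\lambda\le n^2/4$. All prefactors below then lie between fixed powers of $\mu/n$ and $n/\mu$.

**Upper bound.** For a solution of (5), let $E_t=\sum_{i\le t}e_i$ and $Y_t=E_t+\alpha e_t$. Since $1+\nu+\Lambda=(1+\alpha)(1+\beta)$, the recursion becomes

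$$
Y_t=(1-\gamma_t)E_{t-1}+\gamma_t\big(\sigma Y_{t-1}+(1-\sigma)E_{t-n}\big),\qquad E_t=\rho E_{t-1}+(1-\rho)Y_t. \tag{8}
$$

Both updates are convex combinations. So the intervals $J_t=\operatorname{conv}\{E_{t-w},\dots,E_t,Y_t\}$ are nested. Put

$$
h=\lfloor n/2\rfloor,\qquad \varepsilon=\rho^h/2,\qquad \delta=(1-\sigma)\varepsilon.
$$

We claim that $|J_{t+3n}|\le(1-\delta)|J_t|$. After a time shift and an affine change of values, we may assume $t=0$ and $J_0=[0,1]$. Then for $t\ge1$,

$$
E_t\ge\rho E_{t-1},\qquad 1-E_t\ge\rho(1-E_{t-1}). \tag{9}
$$

*Case 1: $E_t\le1-\varepsilon$ for all $t\in[h,h+n]$.* Then (8) gives $Y_{h+n}\le1-\delta$, so $J_{h+n}\subseteq[0,1-\delta]$.

*Case 2: $E_{t_0}>1-\varepsilon$ for some $t_0\in[h,h+n]$.* By (9), $E_t\ge1/2$ on $[t_0-h,t_0]$, and $E_t\ge\varepsilon$ on $[t_0,t_0+h]$. For $t_0+h<t\le t_0+n$, the index $t-n$ lies in $[t_0-h,t_0]$. So (8) gives

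$$
Y_t\ge\min\{E_{t-1},(1-\sigma)/2\}.
$$

By induction, $Y_t\ge\delta$ and $E_t\ge\delta$ in this range. Hence $J_{t_0+n}\subseteq[\delta,1]$, and the claim follows.

For the initial data of Lemma B.5, we have $|J_0|=1+\alpha$ and $(1+\alpha)|e_t|=|Y_t-E_{t-1}|\le|J_t|$. We may therefore take $S_t=(1-\delta)^{\lfloor t/(3n)\rfloor}$, which gives

$$
S=3n/\delta\le6n(1+\beta)(1+1/\alpha)^{n/2}.
$$

Lemma B.5 yields finiteness and the upper bound.

**Lower bound.** Suppose a real sequence satisfies

$$
x_t\Big(\nu x_t+\Lambda(x_t-x_{t-1})+\sum_{j=0}^wx_{t-j}-n\tau_t\Big)\le0\qquad(t>w). \tag{10}
$$

By (4), IGA plays this sequence under suitable costs $F_t(v)=\mu_tv^2$ with $\mu_t\in[\mu,\infty]$, taking $\mu_t=\infty$ when $x_t=0$. Its first $w$ terms are imposed by Lemma B.4 at constant cost to the comparator $0$. The approximation in Lemma B.3 turns these into centered instances.

Let $\alpha'=\alpha(1+1/n)$ and $\eta=\alpha'/(1+\alpha')\ge\sigma$. Define $\phi_{-1}=0$ and

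$$
\sum_{t\ge0}\phi_tz^t=\frac1{(1+\alpha'(1-z))(1+\beta(1-z))}.
$$

This is the law of a sum of two independent geometric variables with ratios $\eta$ and $\sigma$. A union bound shows that its tail $U_t=\sum_{i>t}\phi_i$ satisfies $U_t\le(t+2)\eta^{t+1}$. The generating function gives, for $t\ge0$,

$$
U_t=(\alpha'+\beta)\phi_t+\alpha'\beta(\phi_t-\phi_{t-1}),\qquad \phi_t+\beta(\phi_t-\phi_{t-1})=(1-\eta)\eta^t .
$$

Since $(\alpha'-\alpha)(1-\eta)=\eta/(n+1)$, it follows that

$$
\nu\phi_t+\Lambda(\phi_t-\phi_{t-1})=U_t-\frac{\eta^{t+1}}{n+1}. \tag{11}
$$

Let $g$ be the least positive integer with $g\equiv n\pmod 2$ and $\eta^g\le(n+1)^{-2}$. Then $\eta^g\ge\eta^2(n+1)^{-2}$. We show that each of the three ratios is at least

$$
\frac{\mu\phi_0^2}{n}\,\eta^{\,g-n}. \tag{12}
$$

If $g\ge n$, this quantity is at most $1$. Otherwise put $k=(n-g)/2\ge1$ and $p=k+g$. Define $x$ on $\mathbb Z$ by

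$$
x_t=\phi_t\ \ (0\le t<k),\qquad x_t=0\ \ (k\le t<p),\qquad x_{t+p}=-x_t .
$$

Any $2p=n+g$ consecutive terms sum to zero. So for $0\le t<k$,

$$
\sum_{j=0}^wx_{t-j}=-\sum_{i=1}^gx_{t+i}\le-U_t+U_{t+g}+U_{k-1}.
$$

Here $U_{t+g}\le\eta^{t+1}/(n+1)$ by the choice of $g$, and $U_{k-1}\le n\eta^k$. Together with (11), this shows that (10) holds with $\tau_t=\eta^k\operatorname{sign}(x_t)$.

In every $p$ rounds the comparator $0$ pays at most $n\eta^{2k}=n\eta^{n-g}$, while $\sum\mu x_t^2\ge\mu\phi_0^2$. Lemmas B.3 and B.4 now give (12) as $T\to\infty$. It remains to note that $\phi_0=1/((1+\alpha')(1+\beta))$ and

$$
\eta^{-n}\ge(1+1/n)^{-n}(1+1/\alpha)^n\ge\tfrac13(1+1/\alpha)^n. \qquad∎
$$

### B.5 Proof of Theorem 4.2

**(a)** The upper bound follows from Theorem 4.1. For the lower bound, let $\mu>0$ be at most the left side. Define $\chi\in(0,\pi/2)$ by $\cos\chi=\nu/(2\sqrt\Lambda)$. The hypothesis says that $\sin\chi\ge3\pi(1+\sqrt\Lambda)/n$.

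Define $\phi_{-1}=0$ and

$$
\sum_{t\ge0}\phi_tz^t=\frac1{1+\nu(1-z)+\Lambda(1-z)^2}.
$$

Then for $t\ge0$,

$$
\nu\phi_t+\Lambda(\phi_t-\phi_{t-1})+\sum_{i\le t}\phi_i=1. \tag{13}
$$

The denominator has roots $1+e^{\pm i\chi}/\sqrt\Lambda$. So $\phi_t$ has the sign of $\sin((t+1)\omega)$, where $\omega=\arg(\sqrt\Lambda+e^{i\chi})\in(0,\pi/2)$. We have

$$
\omega\ge\sin\omega\ge\frac{\sin\chi}{1+\sqrt\Lambda}\ge\frac{3\pi}n .
$$

Let $k=\lceil\pi/\omega\rceil-1<n/3$. Then $\phi_0,\dots,\phi_{k-1}>0\ge\phi_k$. Equation (13) at $t=k$ shows that the pulse overshoots:

$$
\Sigma:=\sum_{i<k}\phi_i=1-(1+\nu+\Lambda)\phi_k+\Lambda\phi_{k-1}>1 .
$$

Put $p=n-k$, and define $x$ on $\mathbb Z$ by

$$
x_t=\phi_t\ \ (0\le t<k),\qquad x_t=0\ \ (k\le t<p),\qquad x_{t+p}=-\Sigma x_t.
$$

For $0\le t<k$, the window ending at $t$ contains all of the preceding pulse, whose sum is $-1$. It contains no earlier pulse, since $3k<n$. By (13), the sequence $x$ follows the update of IGA with $\tau_t=0$ and $F_t(v)=\mu_tv^2$, where $\mu_t=\mu$ during pulses and $\mu_t=\infty$ between them.

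The linear map that advances the last $w$ actions by $p$ rounds therefore has eigenvalue $-\Sigma$. Replace $\infty$ by a large finite $L$. By continuity, an eigenvalue of modulus greater than $1$ remains, so some real history grows exponentially. Impose that history by Lemma B.4. The comparator $0$ pays a constant, and $\mathrm{CR}_\ell(\mathrm{IGA})=\infty$.

**(b)** The upper bound follows from Theorem 3.1 and Corollary 3.2(a). For the lower bound, uniformly for $\xi\in[\pi,2\pi]$,

$$
nG(e^{i\xi/n})\to\frac{\sin\xi}{\xi}+i\Big(\frac{1-\cos\xi}{\xi}-\lambda\xi\Big).
$$

The imaginary part of the limit is positive at $\pi$ and negative at $2\pi$. It therefore changes sign on a compact subinterval of $(\pi,2\pi)$, where the real part is negative. So for large $n$ there is an $\omega$ for which $G(e^{i\omega})=-\mu_0$ is real and $\mu_0=\Omega(1/n)$.

With $F_t(v)=\mu_0v^2$, the sequence $x_t=\cos\omega t$ satisfies (4) with $\tau_t=0$ for $t>w$. By Lemma B.4, the ratio is infinite for every $\mu\le\mu_0$.

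**(c)** Here $\Lambda\ge n^2/2$. Let $b=(1+\Lambda)/(1+\nu+\Lambda)<1$. We claim that every solution of (5) satisfies

$$
|e_t|\le b\max_{t-2w\le i<t}|e_i|\qquad(t>w).
$$

By scaling and symmetry, assume that the maximum is $1$ and that $e_t>0$. If $e_{t-w},\dots,e_{t-1}$ are all positive, then (5) gives $e_t\le b$.

Otherwise let $t_0\ge t-w$ be the last index before $t$ with $e_{t_0}\le0$. For $1\le i\le t-t_0$, the most recent $i-1$ terms before $e_{t_0+i}$ are positive. So

$$
e_{t_0+i}\le b\Big((e_{t_0+i-1})_++\frac{w-i+1}{1+\Lambda}\Big).
$$

Iterating gives $e_t\le b\,\frac{w(w+1)}{2(1+\Lambda)}\le b$, which proves the claim.

The values $e_1,\dots,e_w$ are bounded independently of the gains. Hence $|e_t|$ decays geometrically, uniformly in the gains, and Lemma B.5 gives a finite ratio for every $\mu>0$. ∎
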